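# Symmetric Shares in Heterogeneous Weakly Coupled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fair resource allocation in weakly coupled Markov decision processes whose $N$ sub-MDPs may all differ. For identical sub-MDPs, Tu et al. (2024) showed that one policy is optimal for every generalized Gini objective and gives all stakeholders the same value. We call this value the *symmetric share* of the sub-MDP, and determine how much of it can be guaranteed in a heterogeneous population.

For classical Markovian bandits, nothing is lost. A randomized quantile transform of the Gittins index gives every arm exactly its share, whatever the other arms are. For restless sub-MDPs with unit resource consumption, the guarantee is $1/2$ under subadditive returns and $1-1/e$ under fractionally subadditive returns, a class that contains machine replacement. Both constants are optimal, and they hold for any population, budgets, number of resources and discount factor. For arbitrary consumption we obtain $1/8$. The same rounding gives efficient approximations of the heterogeneous generalized Gini problem, and improving on $1/2$ or $1-1/e$ is NP-hard. Without such structure the guarantee falls to $1/N$, even for restless bandits with five states.

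## 1 INTRODUCTION

Maintenance crews, health workers and communication channels are allocated repeatedly among stakeholders whose needs evolve at random. Weakly coupled Markov decision processes (WCMDPs) model such systems by giving each stakeholder a sub-MDP and limiting the resources used in each period. A policy that maximizes total reward can leave some stakeholders with almost nothing.

Tu et al. (2024) address this with the generalized Gini function (GGF). They prove that when the sub-MDPs are identical, a permutation invariant utilitarian optimum is optimal for all GGF weights. Fairness is most contested, however, when stakeholders differ, and there their exact method is a linear program of exponential size. General guarantees for heterogeneous WCMDPs bound an average loss when the budgets grow with the population (Brown and Zhang, 2025; Zhang et al., 2025). They say little about one stakeholder, or about a fleet served by a single crew.

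The symmetric solution suggests a benchmark for this setting. Each stakeholder can compute what it would receive if all the others were copies of itself. This *symmetric share* requires no fairness weights and no comparison of utilities across people. No larger promise can be based on the stakeholder's own model alone, since the others might really be copies. We ask whether these $N$ promises, computed in $N$ different systems, can be kept in one system.

**Contributions** *Theoretically*, we answer this question as summarized in Table 1. *Methodologically*, we introduce an index policy under which an arm's value does not depend on the other arms. We also give an online rounding that preserves a constant fraction of every stakeholder's value in the fluid relaxation. *Computationally*, we determine the best polynomial-time approximation ratio of the GGF problem for two broad classes of sub-MDPs.

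**Table 1:** Fraction of the symmetric share that can be guaranteed to all stakeholders at once. Consumption is 0 or 1 unless stated, and the budget is $b$.

| Sub-MDPs | Fraction of the share | Efficient GGF ratio |
|---|---|---|
| Rested, $b=1$ | exactly $1$ | |
| Rested, any $b$ | at least $1-1/e$ | |
| Fractionally subadditive | exactly $\rho(N,b)\ge 1-1/e$, see (2) | $1-1/e$, optimal |
| Subadditive | between $\frac12$ and $\frac12+\frac b{2N}$ | $1/2$, optimal |
| Subadditive, any consumption | at least $1/8$ | $1/8$ |
| Unrestricted | exactly $b/N$ | |

Besides Tu et al. (2024), two lines of work are closest to ours. The first gives constant-factor approximations for particular restless bandits (Guha et al., 2010; Papadigenopoulos et al., 2022). These concern total reward, one resource and specific dynamics. Our guarantees hold for each stakeholder, with any number of resources, under a condition on returns. The second is Feige's (2009) rounding for static auctions with subadditive bidders. Our tree policy adapts his guiding graph to resources that must be allocated irrevocably while the stakeholders' states evolve under our control. Appendix A discusses other related work.

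## 2 BACKGROUND

We recall the model and the fairness objective, and then define the symmetric share.

**Notation** We write $[N]=\{1,\dots,N\}$, $\inf\emptyset=\infty$ and $\gamma^\infty=0$.

### 2.1 The Weakly Coupled MDP

Sub-MDP $\mathcal M_n$, for $n\in[N]$, has finite state and action sets, a kernel $p_n$, rewards $r_n(s,a)\in[0,1]$ and an initial distribution $\mu_n$. Initial states are independent, and transitions are independent given the actions. Action $a$ consumes $d_{k,n}(a)\in[0,b_k]$ of resource $k\in[K]$. An idle action consumes nothing. A feasible policy satisfies
$$\sum_{n}d_{k,n}(a_{t,n})\le b_k\qquad\text{for all }k\in[K],\ t\ge0 .$$
For $\gamma\in(0,1)$, the value of stakeholder $n$ is $V_n^\pi=\mathbb E_\pi\sum_t\gamma^tr_n(s_{t,n},a_{t,n})$.

We speak of *unit consumption* when all $d_{k,n}(a)\in\{0,1\}$ and all $b_k\in[N]$. A *restless bandit* has one resource and two actions, passive and active, which consume 0 and 1. Its sub-MDPs are called arms.

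Policies may be randomized and history dependent. Each such policy has the same discounted occupancy measure as some stationary policy (Altman, 1999). Our existence results therefore also hold for stationary policies, and the attainable value vectors form a polytope.

### 2.2 The GGF-WCMDP Problem

For weights $w_1\ge\dots\ge w_N\ge0$ summing to one, let $\mathrm{GGF}_w[v]=\min_\sigma\sum_nw_nv_{\sigma(n)}$, where $\sigma$ ranges over permutations. The GGF-WCMDP problem is
$$\mathrm{OPT}_w=\max_\pi\mathrm{GGF}_w[V^\pi].$$

### 2.3 The Symmetric Share

**Definition 2.1 (Symmetric Share).** The *clone system* of $\mathcal M_n$ consists of $N$ independent copies of $\mathcal M_n$, with the original budgets. The *symmetric share* $\mathrm{Sym}_n$ is its maximum expected total discounted reward, divided by $N$.

We use the utilitarian reduction of Tu et al. (2024) in the following form. The clone system has a permutation invariant policy that gives each copy the value $\mathrm{Sym}_n$, and its optimal GGF value is $\mathrm{Sym}_n$ for every $w$.

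## 3 EXACT SHARES UNDER RESTED SUB-MDPS

An arm is *rested* if the passive action pays nothing and leaves the state unchanged. Rested arms with $b=1$ form the classical Markovian bandit problem.

Fix an arm, let $X_0,X_1,\dots$ be its states at successive activations, and write $r(s)$ for its active reward. Its Gittins index is
$$G(s)=\sup_{\tau\ge1}\frac{\mathbb E_s\sum_{j<\tau}\gamma^jr(X_j)}{\mathbb E_s\sum_{j<\tau}\gamma^j},$$
where $\tau$ ranges over stopping times. Let $g_1>\dots>g_L$ be the distinct values of $G$, and put $g_{L+1}=0$. With $X_0$ drawn from the initial distribution, define
$$\tau_0=0,\qquad\tau_l=\inf\{j\ge0:G(X_j)<g_l\},\qquad q_l=\mathbb E\gamma^{\tau_l}.$$
Then $1=q_0\ge q_1\ge\dots\ge q_L=0$.

**Definition 3.1 (Quantile Gittins Policy).** Independently for each arm and each level $l$, draw $U_l$ uniformly from that arm's interval $[q_l,q_{l-1}]$. The *score* of an arm is $U_l$ when the lowest index among the states it has occupied, including the current one, is $g_l$. In each period, activate the arm with the highest score.

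Activation $j$ thus has score $U_l$ when $\tau_{l-1}\le j<\tau_l$. The normalization makes every arm impose the same discounted delay on its competitors.

**Lemma 3.2 (Uniform Delay).** *Let $T(u)$ be the number of terms in an arm's sequence of scores that exceed $u$. Then $\mathbb E\gamma^{T(u)}=u$ for all but finitely many $u\in(0,1)$.*

Replacing the competitors of an arm by its own copies therefore leaves its value unchanged. This gives our first main result.

**Theorem 3.3 (Exact Shares).** *For any $N$ rested arms and $b=1$, the quantile Gittins policy gives every arm $n$ the value*
$$V_n=\mathrm{Sym}_n=\frac1{N(1-\gamma)}\sum_{l=1}^{L}(g_l-g_{l+1})(1-q_l^N),\tag{1}$$
*where $L$, $g_l$ and $q_l$ are those of arm $n$.*

The policy need not be Pareto efficient, but its guarantee is compatible with efficiency. It also removes any incentive to exaggerate one's rewards.

**Corollary 3.4.** *Consider $N$ rested arms.*

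1. *Let $b=1$, and compute the scores from the true dynamics and from reported rewards. A misreport neither raises the reporter's true value above its share nor changes any other value.*
2. *For $b=1$, some Pareto efficient lottery over at most $N$ weighted Gittins index policies gives $V_n\ge\mathrm{Sym}_n$ for all $n$.*
3. *For every $b\in[N]$, some policy gives $V_n\ge(1-1/e)\,\mathrm{Sym}_n$ for all $n$.*

The proofs are in Appendix B.

## 4 ROUNDING UNDER SUBADDITIVE SUB-MDPS

We now allow restless dynamics, many actions and many resources. Section 4.1 defines the classes of sub-MDPs, Section 4.2 gives the relaxation, and Section 4.3 rounds it. The proofs are in Appendix C.

### 4.1 Subadditive Returns

We drop the index $n$. Every sub-MDP can be written as $s_{t+1}=f(s_t,a_t,\omega_t)$ with i.i.d. noise $\omega_t$, which the planner need not observe. For running times, such a representation is part of the input, as a list of maps with their probabilities.

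For an action $a$ and a subset $D$ of the resources it uses, we designate a *reduced action* $a|D$, to be taken when only $D$ is granted. It uses no resource outside $D$ and no more of any resource than $a$ does. It equals $a$ when everything is granted. In a restless bandit, a denied activation becomes the passive action.

Fix $(s_0,\omega)$ and any action sequence $(a_t)$. Its set of *requests* is $Q=\{(k,t):d_k(a_t)>0\}$. For $B\subseteq Q$, let $R(B)$ be the discounted return of the reduced sequence when exactly $B$ is granted. Put $v(B)=R(B)-\beta$, where the *baseline* $\beta\ge0$ is a bounded measurable function of $(s_0,\omega)$. The natural choices are zero and the return from always idling.

**Definition 4.1 (Subadditive Sub-MDP).** A sub-MDP is *subadditive* if some choice of representation, reduced actions and baseline satisfies, for all $(s_0,\omega)$ and $(a_t)$,
$$v(B_1)+\dots+v(B_c)\ge v(Q)$$
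for every finite partition of $Q$, with empty parts allowed. It is *fractionally subadditive* if instead
$$\mathbb E\,v(B)\ge p\,v(Q)$$
for every $p\in[0,1]$ and every random $B\subseteq Q$ that contains each request with probability $p$.

Choosing one part of a partition at random shows that the second property implies the first.

**Proposition 4.2 (Examples).** *The following arms are fractionally subadditive, with the idle return as baseline.*

1. ***Machine replacement.** The passive kernel on $[S]$ is stochastically monotone and the operating reward is nonincreasing in the state. Replacement pays a constant reward. With a fixed probability it resets the state to 1, and otherwise the passive kernel applies.*
2. ***Queues and recharging arms.** Both kernels are stochastically monotone, and the active kernel is stochastically below the passive one. The passive reward is zero and the active reward is nondecreasing.*
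3. ***Two-state engagement.** The reward is the state $s\in\{0,1\}$. The probabilities $p_{sa}$ of moving to state 1 satisfy $p_{11}\ge\max(p_{01},p_{10})$ and $p_{00}+p_{11}\le p_{01}+p_{10}$.*

The first item covers both experimental settings of Tu et al. (2024), with different parameters for each machine. A course of treatment in which any one dose gives half of the full benefit is subadditive, but in general not fractionally subadditive.

### 4.2 Plans and Shadows

A *plan* for $\mathcal M_n$ is a time-dependent randomized Markov policy for that sub-MDP alone. A family of $N$ plans is *admissible* if $\sum_n\mathbb E\,d_{k,n}(a_{t,n})\le b_k$ for all $k$ and $t$.

**Lemma 4.3 (Relaxation).** *The value vector of any feasible policy is the value vector of an admissible family. So is $(\mathrm{Sym}_1,\dots,\mathrm{Sym}_N)$.*

A *shadow* is a simulated copy of a sub-MDP that follows its plan and is never denied a request. The next lemma lets us give each real sub-MDP a shadow with the same initial state and the same noise.

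**Lemma 4.4 (Noise Recovery).** *A policy that observes past noise can be implemented, with the same law of states and actions, by a policy that does not.*

These $N$ shadows are independent, and they do not depend on which requests we grant. Each real sub-MDP takes its shadow's action, reduced to the granted resources. It remains to decide what to grant.

### 4.3 The Tree Policy

Subadditivity guarantees half of a plan's value if the granted and the denied requests have the same distribution. We create this symmetry by surrounding the real system with simulated ones.

Take the tree in which every vertex has exactly one edge of each color $n\in[N]$, and fix a root. The root edge $e_n$ of color $n$ carries the shadow of the real sub-MDP $n$. Every other edge of color $n$ carries an independent simulated shadow of $\mathcal M_n$, generated only when needed. For unit consumption, the policy is as follows.

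**Algorithm 1: Tree Policy in Period $t$**

1. Divide each resource $k$ into $b_k$ *slots*. Each shadow that requests $k$ picks one of them uniformly at random.
2. For each slot, call an edge *open* if its shadow picked that slot.
3. For an endpoint $u$ of an edge $e$, let $c(u,e)$ count the vertices reachable from $u$, including $u$, through open edges other than $e$.
4. Point each open edge toward the endpoint with the smaller count. Break ties using independent uniform numbers attached to the vertex and slot.
5. Grant a request of sub-MDP $n$ if $e_n$ points to the root in the slot it picked.

Appendix C.4 extends this policy to arbitrary consumption. For fractionally subadditive sub-MDPs, a random priority order does better. Define
$$\rho(N,b)=\frac{\mathbb E\min\{\mathrm{Bin}(N,b/N),\,b\}}{b}\ \ge\ 1-\frac{e^{-b}b^b}{b!}\ \ge\ 1-\frac1e .\tag{2}$$
The first inequality is the standard convex-order comparison of a binomial variable with a Poisson variable. Our second main result follows.

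**Theorem 4.5 (Per-Stakeholder Rounding).** *Let an admissible family of plans have values $W_1,\dots,W_N$. In each case below, there is a feasible policy such that*
$$V_n\ge c\,W_n+(1-c)\,\mathbb E\beta_n$$
*for every sub-MDP $n$ in the stated class, whatever the other sub-MDPs are.*

1. *$c=1/2$, for subadditive sub-MDPs and unit consumption.*
2. *$c=1/8$, for subadditive sub-MDPs and arbitrary consumption.*
3. *$c=\min_k\rho(N,b_k)$, for fractionally subadditive sub-MDPs and unit consumption.*

*The decision in period $t$ takes expected time polynomial in $t$ and in the size of the instance and of the plans up to period $t$.*

With the idle baseline, each stakeholder keeps a fraction $c$ of its *gain* over never being served.

**Corollary 4.6 (Shares and GGF).** *Suppose all sub-MDPs fall under one case of Theorem 4.5, with constant $c$.*

1. *Some policy gives $V_n\ge c\,\mathrm{Sym}_n$ for all $n$.*
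2. *For any $w$ and $\varepsilon\in(0,1)$, a policy with $\mathrm{GGF}_w[V]\ge c\,\mathrm{OPT}_w-\varepsilon$ can be computed and run in expected time polynomial in the input size, $1/(1-\gamma)$ and $\log(1/\varepsilon)$.*

## 5 LIMITS OF THE GUARANTEES

The constants for unit consumption cannot be improved, even with unlimited computation. The proofs for this section are in Appendix D.

**Theorem 5.1 (Tightness).** *For all $1\le b\le N$, there are instances with one resource and unit consumption in which every policy has $\min_nV_n/\mathrm{Sym}_n$ at most*

1. *$\rho(N,b)$, with fractionally subadditive sub-MDPs;*
2. *$\frac12+\frac b{2N}$, with subadditive sub-MDPs;*
3. *$b/N$, with unrestricted sub-MDPs.*

*The fraction $b/N$ is attainable in every instance with one resource and unit consumption.*

The utilitarian reduction also transfers hardness from total reward to every GGF objective.

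**Theorem 5.2 (Hardness).** *Fix $\varepsilon>0$ and any choice of weights $w$ for each $N$. It is NP-hard to approximate $\mathrm{OPT}_w$ within $1-1/e+\varepsilon$ for fractionally subadditive sub-MDPs, and within $1/2+\varepsilon$ for subadditive sub-MDPs. This holds with $K=b=1$, and with $1/(1-\gamma)$ and $1/\mathrm{OPT}_w$ polynomially bounded.*

These examples use many states. For restless arms, a small state space does not help.

**Theorem 5.3 (Five-State Impossibility).** *For every $N$ and $\varepsilon>0$, there is a restless bandit with $b=1$ and five states per arm in which every policy has $\min_nV_n/\mathrm{Sym}_n\le1/N+\varepsilon$.*

## 6 CONCLUSION

The solution of the symmetric problem remains a meaningful entitlement when stakeholders differ. It can be delivered exactly in classical bandits, and up to optimal constants under subadditive returns with unit consumption. In general, no rule guarantees more than a lottery over who receives the resources. The rounding behind these results also settles the approximability of the GGF-WCMDP problem for both subadditive classes.

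We do not know whether exact shares are attainable for rested arms with $b>1$. We also do not know the best constant for machine replacement alone, or for arbitrary consumption.

## A RELATED WORK

**Fair shares** The symmetric share is a dynamic, stochastic version of the identical-preferences bound of Moulin (1990). The maximin share (Budish, 2011) and the protection guarantee of fair queueing (Shenker, 1995) rest on the same comparison with a population of copies.

**Weakly coupled MDPs** General restless bandits are PSPACE-hard (Papadimitriou and Tsitsiklis, 1999). Recent guarantees are mostly asymptotic in $N$ (Zhang et al., 2025; Narasimha and Gast, 2025; Hong et al., 2026). Killian et al. (2023) study equity across groups of arms, and Zamir and Hou (2026) study individual penalty constraints. Tu et al. (2026) extend the utilitarian reduction to systems with a platform, again with identical participants.

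**Index policies** The lowest index seen so far is Weber's (1992) prevailing charge. The formula for $\mathrm{Sym}_n$ in (1) is a case of Whittle's (1980) value formula. Ranking users by quantiles is known for uncontrolled channels (Park et al., 2005). To our knowledge, the discounted quantile and the invariance in Theorem 3.3 are new.

**Rounding** Virtual arms appear in Hong et al. (2023), and posterior sampling of noise is used in counterfactual evaluation (Oberst and Sontag, 2019). Case 3 of Theorem 4.5 combines these ideas with contention resolution (Chekuri et al., 2014), whose optimal constant for uniform matroids is $\rho(N,b)$ (Kashaev and Santiago, 2023). Symmetric covering arguments like Feige's also appear in Correa and Cristi (2023) and MacRury et al. (2026), where buyers arrive online and all items are present from the start. Theorems 5.1 and 5.2 adapt auction constructions of Feige (2009) and Dobzinski et al. (2010).

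## B PROOFS OF SECTION 3

We use two classical facts (Gittins et al., 2011, Chapter 2).

**(F1)** For rested arms with nonnegative rewards and $b=1$, always activating an arm of largest Gittins index maximizes the expected total discounted reward.

**(F2)** For every $g$, the stopping times $\inf\{j\ge0:G(X_j)\le g\}$ and $\inf\{j\ge0:G(X_j)<g\}$ both attain
$$\Phi(g)=\sup_{\tau\ge0}\mathbb E\sum_{j<\tau}\gamma^j(r(X_j)-g).$$

We may sample each arm's trajectory and scores in advance, independently across arms. Each score sequence is nonincreasing. If $q_l=q_{l-1}$, then $\tau_l=\tau_{l-1}$ almost surely and level $l$ is never used. Scores therefore have no atoms, and different arms almost surely never tie.

### B.1 Proof of Lemma 3.2

Let $q_l<u<q_{l-1}$. Levels before $l$ score above $u$, and levels after $l$ score below $u$. Hence $T(u)=\tau_l$ if $U_l>u$, and $T(u)=\tau_{l-1}$ otherwise. Since $U_l$ is independent of the trajectory,
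$$\mathbb E\gamma^{T(u)}=q_l\,\frac{q_{l-1}-u}{q_{l-1}-q_l}+q_{l-1}\,\frac{u-q_l}{q_{l-1}-q_l}=u.\qquad\square$$

### B.2 Proof of Theorem 3.3

The policy merges the score sequences in decreasing order. If activation $j$ of arm $n$ has score $\sigma_j$, it takes place at time $j+\sum_{m\ne n}T_m(\sigma_j)$, which may be infinite. Conditioning on arm $n$ and applying Lemma 3.2 to each other arm gives
$$V_n=\mathbb E\sum_{j\ge0}\gamma^jr(X_j)\,\sigma_j^{N-1}.\tag{3}$$
This expression does not involve the other arms. It is therefore also the value of each copy when the policy runs in the clone system. We show that the policy is optimal there.

All copies use the same intervals, so the chosen copy has the largest running minimum of the index. Any other copy has either never been activated, or was last abandoned because its score dropped. In both cases its current index equals its running minimum. The chosen copy therefore has a largest current index. By (F1), $V_n=\mathrm{Sym}_n$.

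For the formula, (F2) shows that $\tau_{l-1}$ and $\tau_l$ both attain $\Phi(g_l)$. Subtracting the two expressions gives
$$\mathbb E\sum_{\tau_{l-1}\le j<\tau_l}\gamma^jr(X_j)=g_l\,\frac{q_{l-1}-q_l}{1-\gamma}.\tag{4}$$
Also $(q_{l-1}-q_l)\,\mathbb EU_l^{N-1}=(q_{l-1}^N-q_l^N)/N$. Substituting in (3) and summing by parts gives (1). $\square$

### B.3 Proof of Corollary 3.4

**Part 1.** Lemma 3.2 holds whichever rewards define the levels, so (3) holds for every arm under any reports. A misreport by $n$ thus affects only $V_n$. Its new value is what each copy would earn in the true clone system if all copies made that report. This is at most $\mathrm{Sym}_n$.

**Part 2.** Maximize $\sum_nV_n$ over the attainable polytope subject to $V\ge\mathrm{Sym}$, which is feasible by Theorem 3.3. The maximizer is Pareto efficient, so it lies in a face exposed by strictly positive weights. Each vertex of this face is the unique maximizer for some nearby positive weights. By (F1), that vertex is attained by the Gittins policy for the weighted rewards. The face has dimension at most $N-1$, so Carathéodory's theorem gives the lottery.

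**Part 3.** We first bound the share. A single arm that is charged $g\ge0$ per activation has a deterministic stationary optimal policy. Once passive, this policy stays passive, so its value is $\Phi(g)$. Hence
$$N\,\mathrm{Sym}_n\le\frac{bg}{1-\gamma}+N\Phi(g).$$
By (4), $(1-\gamma)\Phi(g_i)=\sum_{l<i}(g_l-g_{l+1})(1-q_l)$. Taking $g=g_i$ for the first $i$ with $N(1-q_i)\ge b$ gives
$$\mathrm{Sym}_n\le\frac1{N(1-\gamma)}\sum_l(g_l-g_{l+1})\min\{b,N(1-q_l)\}.$$

Now split the arms uniformly at random into $b$ groups whose sizes $N_i$ differ by at most one. Run the quantile Gittins policy in each group. Arm $n$ joins group $i$ with probability $N_i/N$, so (1) gives
$$V_n=\frac1{N(1-\gamma)}\sum_l(g_l-g_{l+1})\,\psi(1-q_l),\qquad\psi(y)=\sum_{i=1}^b\big(1-(1-y)^{N_i}\big).$$
Write $N/b=h+\phi$ with $h$ an integer and $0\le\phi<1$. At $y=b/N$,
$$\frac1b\sum_i(1-y)^{N_i}=(1-y)^h(1-\phi y)\le e^{-y(h+\phi)}=e^{-1}.$$
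The function $\psi$ is concave and nondecreasing on $[0,1]$, with $\psi(0)=0$. Therefore $\psi(y)\ge(1-1/e)\min\{b,Ny\}$, which proves the claim. $\square$

## C PROOFS OF SECTION 4

### C.1 Proof of Proposition 4.2

Identify requests with periods, and let $s_t^B$ be the state when $B$ is granted. Let $B$ contain each request with probability $p$. We need $\mathbb ER(B)\ge pR(Q)+(1-p)R(\emptyset)$.

**Item 1.** Represent the passive kernel by its quantile function, which is nondecreasing in the state. Use an independent coin for the success of a replacement. By induction, $s_t^B\le s_t^\emptyset$.

Let $t'$ be the last request before $t$ whose coin succeeds. If there is none, then $s_t^B=s_t^Q=s_t^\emptyset$. Otherwise $s_t^B=s_t^Q$ whenever $t'\in B$.

If $t\notin Q$, the reward in period $t$ thus equals the reward under $Q$ on an event of probability $p$, and is always at least the idle reward. If $t\in Q$, it is the replacement reward with probability $p$, and at least the idle reward otherwise. Summing over $t$ gives the claim.

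**Item 2.** Represent both kernels by their quantile functions with a common uniform variable. By induction, $s_t^B\ge s_t^Q$. Hence $R(B)\ge\sum_{t\in B}\gamma^tr(s_t^Q,1)$, whose expectation is $pR(Q)$. Here $R(\emptyset)=0$.

**Item 3.** Let the next state be $0$, $1$, $s$, $a$ or $\max(s,a)$, with respective probabilities
$$1-p_{11},\quad p_{00},\quad p_{11}-p_{01},\quad p_{11}-p_{10},\quad p_{01}+p_{10}-p_{00}-p_{11}.$$
For fixed noise, $s_t^B$ is either constant in $B$ or the indicator that $B$ meets a fixed nonempty subset of $Q$. In the second case $\mathbb Es_t^B\ge p$, $s_t^Q=1$ and $s_t^\emptyset=0$. $\square$

### C.2 Proofs of Lemmas 4.3 and 4.4

**Lemma 4.3.** Given a feasible policy, let plan $n$ choose action $a$ in state $s$ at time $t$ with probability $\mathbb P(a_{t,n}=a\mid s_{t,n}=s)$. By induction on $t$, the plan reproduces the law of $(s_{t,n},a_{t,n})$. It therefore has the same value and the same expected consumption.

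For the second claim, apply this construction to one copy under the permutation invariant optimal policy of the clone system of $\mathcal M_n$. The plan has value $\mathrm{Sym}_n$. By symmetry, its expected use of resource $k$ is at most $b_k/N$ in every period. These $N$ plans form an admissible family. $\square$

**Lemma 4.4.** After seeing $s_{t+1}$, draw $\omega_t$ from its law conditioned on $f(s_t,a_t,\omega_t)=s_{t+1}$, independently across sub-MDPs. Given the past and the current actions, the pairs $(\omega_t,s_{t+1})$ have the same joint law as if the noise had been drawn first. Induction on $t$ completes the proof. $\square$

### C.3 Orienting the Tree

**Lemma C.1.** *Open each edge of color $n$ independently with probability $x_n$, where $\sum_nx_n\le1$. Then $\mathbb E\,c(u,e)\le N+1$. Under step 4 of Algorithm 1, almost surely at most one open edge points to each vertex.*

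**Proof.** Let $e$ have color $n$, and let $z_n^{(h)}$ be the expected count restricted to distance $h$ from $u$. Then $z_n^{(0)}=1$ and
$$z_n^{(h+1)}=1+\sum_{m\ne n}x_mz_m^{(h)}.$$
Put $\bar z_n=(N+1)/(1+x_n)\ge1$. By concavity, $\sum_mx_m/(1+x_m)\le N/(N+1)$. Hence
$$1+\sum_{m\ne n}x_m\bar z_m\le1+N-x_n\bar z_n=\bar z_n .$$
By induction $z_n^{(h)}\le\bar z_n\le N+1$ for all $h$. In particular, all counts are finite almost surely.

Suppose two open edges $e=\{u,u_1\}$ and $e'=\{u,u_2\}$ both point to $u$. Then
$$c(u,e)>c(u_2,e')\ge c(u,e')>c(u_1,e)\ge c(u,e),$$
which is a contradiction. $\square$

### C.4 Proof of Theorem 4.5

By Lemma 4.4, all shadows are independent, including those of the real sub-MDPs. Let $Q_n$ be the requests of the shadow of sub-MDP $n$. Let $v_n$ be the set function determined by that shadow's initial state, noise and actions. If $B_n$ is the set that we grant, then
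$$W_n=\mathbb Ev_n(Q_n)+\mathbb E\beta_n,\qquad V_n=\mathbb Ev_n(B_n)+\mathbb E\beta_n .$$
It suffices to give a feasible rule with $\mathbb Ev_n(B_n)\ge c\,\mathbb Ev_n(Q_n)$. Each rule below decides period $t$ from the shadow actions of period $t$, so it does not anticipate the future.

**Case 1.** Use Algorithm 1. In a slot of resource $k$ at time $t$, edges of color $n$ are open independently with probability $x_n=\mathbb P((k,t)\in Q_n)/b_k$. Admissibility gives $\sum_nx_n\le1$. By Lemma C.1, each slot is granted at most once, so the policy is feasible.

Identify the vertices with words over $[N]$ in which equal adjacent letters cancel. The root is the empty word, and the edge of color $m$ at $u$ leads to $um$. The map $u\mapsto nu$ preserves colors and exchanges the two ends of $e_n$.

This map preserves the joint law of all shadows, slot choices and tie-breaking numbers, over all periods at once. It leaves the data on $e_n$ unchanged, and it exchanges the granted and the denied requests of $e_n$. Thus $(v_n,B_n)$ and $(v_n,Q_n\setminus B_n)$ have the same law. Subadditivity gives
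$$2\,\mathbb Ev_n(B_n)=\mathbb E\big[v_n(B_n)+v_n(Q_n\setminus B_n)\big]\ge\mathbb Ev_n(Q_n).$$

For each slot and each root edge, we explore at most two clusters, each of expected size at most $N+1$. Each explored vertex requires simulating at most $N$ shadows up to time $t$. The expected time is therefore polynomial.

**Case 2.** Fix $(k,t)$. A request of size $d$ has *class* $i\ge0$ if $2^{-i-1}b_k<d\le2^{-i}b_k$. Let $\lambda_i$ be the expected number of class-$i$ requests made by the $N$ plans. Create $\lceil\lambda_i\rceil$ slots of size $2^{-i}b_k$, and let each class-$i$ request pick one of them uniformly. Every slot satisfies the hypothesis of Lemma C.1. There are polynomially many slots, since $\sum_i\lambda_i\le N$ and each nonempty class comes from an action in the input.

By admissibility, the total size of the slots is at most
$$\sum_i\lambda_i2^{-i}b_k+\sum_i2^{-i}b_k\le4b_k .$$
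List the slots by decreasing size. Each size divides $b_k$ and all earlier sizes, so filling bins in this order packs the slots into four bins of capacity $b_k$.

At time 0, draw $J$ uniformly from $\{1,2,3,4\}$. Grant a request if its slot lies in bin $J$ and its edge points to the root. Each slot is used at most once, so the policy is feasible.

The bin and the direction partition $Q_n$ into eight sets. By the symmetry used in Case 1, the two sets of each bin have the same expected value of $v_n$. Hence $\mathbb Ev_n(B_n)$ is the average of the eight expectations. By subadditivity, it is at least $\mathbb Ev_n(Q_n)/8$.

**Case 3.** Fix $(k,t)$ and write $b=b_k$. Let $Z\subseteq[N]$ be the set of real sub-MDPs whose shadows request $(k,t)$, and let $x_n=\mathbb P(n\in Z)$. The function
$$F(I)=\mathbb E\min\{|Z\cap I|,b\},\qquad I\subseteq[N],$$
is monotone and submodular, and can be computed by convolution.

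Among sums of $N$ independent Bernoulli variables with a given mean, the binomial minimizes the expectation of any concave function (Hoeffding, 1956). Also, $p\mapsto\mathbb E\min\{\mathrm{Bin}(N,p),b\}$ is concave and vanishes at 0. Since $x(I)=\sum_{n\in I}x_n\le b$, we obtain
$$F(I)\ge\mathbb E\min\{\mathrm{Bin}(N,x(I)/N),b\}\ge\rho(N,b)\,x(I)\ge c\,x(I).$$

So $cx$ lies in the polymatroid of $F$. Every point of a polymatroid is dominated by a convex combination of greedy vectors, and such a combination can be computed in polynomial time (Grötschel et al., 1988). For a given ordering, coordinate $n$ of the greedy vector is $x_n$ times the probability that fewer than $b$ predecessors of $n$ belong to $Z$.

Draw an ordering from this combination. For each $n$ with $x_n>0$, the event that fewer than $b$ predecessors request has probability at least $c$. Thin this event with an independent coin so that its probability is exactly $c$, and grant a request of $n$ on the thinned event. At most $b$ requests are granted.

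The thinned events for $n$, over all $(k,t)$, are jointly independent of shadow $n$. Given that shadow, $B_n$ therefore contains each request with probability $c$. Fractional subadditivity completes the proof. $\square$

### C.5 Proof of Corollary 4.6

Part 1 follows from Lemma 4.3, Theorem 4.5 and $\beta_n\ge0$.

For part 2, take $T=\lceil(1-\gamma)^{-1}\log\frac1{\varepsilon(1-\gamma)}\rceil$, so that $\gamma^T/(1-\gamma)\le\varepsilon$. We linearize the GGF as in Tu et al. (2024) and solve, over $\lambda$, $\nu$ and $y_{n,t}(s,a)\ge0$ for $t<T$,
$$\begin{aligned}\max\ \ &\sum_i\lambda_i+\sum_n\nu_n\\ \text{s.t.}\ \ &\lambda_i+\nu_n\le w_i\sum_{t,s,a}\gamma^tr_n(s,a)\,y_{n,t}(s,a),\\ &\sum_ay_{n,0}(s,a)=\mu_n(s),\\ &\sum_ay_{n,t+1}(s',a)=\sum_{s,a}p_n(s'\mid s,a)\,y_{n,t}(s,a),\\ &\sum_{n,s,a}d_{k,n}(a)\,y_{n,t}(s,a)\le b_k.\end{aligned}$$
This program has polynomial size. By Lemma 4.3, its value is at least $\mathrm{OPT}_w-\varepsilon$. Its solution defines admissible plans that idle from time $T$ on. Theorem 4.5 gives the claim, because the GGF is monotone and positively homogeneous. $\square$

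## D PROOFS OF SECTION 5

The first two proofs use a deterministic sub-MDP built from a family of nonempty subsets of $[T]$. At time 0, a resource-free action may select one set $C$ of the family. In periods $1,\dots,T$, the state records the time, the set $C$, and the number $j$ of periods in $C$ in which the sub-MDP was active. The only reward is paid at time $T+1$, provided a set was selected. It is one of
$$\varphi_1=\frac jT,\qquad\varphi_2=\frac{\mathbb I\{j\ge1\}+\mathbb I\{j=|C|\}}2,\qquad\varphi_3=\mathbb I\{j=|C|\}.$$

Take $\beta=0$. With $\varphi_1$ the return is additive in $B$, so the sub-MDP is fractionally subadditive. With $\varphi_2$ it is subadditive. Indeed, either one part of a partition contains all requests in $C$, or two parts each earn at least half of the maximum return.

### D.1 Proof of Theorem 5.1

Index the periods by the tuples $(I_1,\dots,I_N)$ of $b$-element subsets of $[N]$. Give sub-MDP $n$ the sets
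$$C_{n,i}=\{(I_1,\dots,I_N):i\in I_n\},\qquad i\in[N].$$
Each has size $Tb/N$.

In the clone system of $n$, let copy $i$ select $C_{n,i}$. Every period lies in exactly $b$ of these sets, so all copies can be served in full. Thus $\mathrm{Sym}_n$ is the value of full service.

In the heterogeneous system, fix any selections, assuming without loss of generality that everyone selects a set. A uniformly random period lies in a $\mathrm{Bin}(N,b/N)$ number of the selected sets. The counts $j$ therefore sum to at most $Tb\,\rho(N,b)$, against $Tb$ under full service. With $\varphi_1$, this proves item 1.

Some period lies in all $N$ selected sets, so at most $b$ sub-MDPs are served in full. With $\varphi_2$ and $\varphi_3$, this proves items 2 and 3. All three bounds apply to the average of the ratios in every outcome, so they also hold for randomized policies.

Finally, in any instance, choose $b$ sub-MDPs uniformly at random and let them follow their unconstrained optimal policies while the others idle. This gives $V_n\ge(b/N)\,\mathrm{Sym}_n$. $\square$

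### D.2 Proof of Theorem 5.2

Use $N$ identical sub-MDPs, $b=1$ and $\gamma=1-1/(T+2)$, so that $\gamma^{T+1}\ge1/e$. By the utilitarian reduction, $\mathrm{OPT}_w$ is the optimal average value for every $w$.

For every $\delta>0$, it is NP-hard to distinguish set systems in which $N$ sets cover $[T]$ from those in which any $N$ sets cover at most $(1-1/e+\delta)T$ elements (Feige, 1998). With $\varphi_1$, $\mathrm{OPT}_w$ equals $\gamma^{T+1}/(NT)$ times the maximum coverage. This proves the first claim.

It is also NP-hard to distinguish graphs with an independent set of size $N$ from graphs with none larger than $\delta N$ (Zuckerman, 2007). Let the periods be the vertices and edges. For each vertex, form the set consisting of that vertex and its incident edges. Sub-MDPs served in full must select distinct, nonadjacent vertices. With $\varphi_2$, $\mathrm{OPT}_w$ equals $\gamma^{T+1}$ in the first case and is at most $\gamma^{T+1}(1+\delta)/2$ in the second. $\square$

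### D.3 Proof of Theorem 5.3

Fix $N$ and let $\delta\to0$. Implied constants may depend on $N$ but not on the policy. Set
$$\alpha_n=\delta^{N-n+1},\qquad\theta_n=\delta^{1/2}\alpha_n,\qquad\eta=\delta^{1/4},\qquad1-\gamma=\delta^{N+1}.$$
Arm $n$ starts in *wait*, earns 1 in *up*, and earns 0 elsewhere. Its transitions are below. Any unlisted probability leaves the state unchanged.

| State | Active | Passive |
|---|---|---|
| *up* | *alarm* w.p. $\alpha_n$, *wait* w.p. $\eta$ | same as active |
| *wait* | *repair* | *alarm* w.p. $\alpha_n$ |
| *repair* | *up* | *down* w.p. $\delta$, otherwise *wait* |
| *alarm* | *wait* | *down* |
| *down* | *wait* w.p. $\theta_n$ | same as active |

The *frequency* of a sequence of events $E_t$ is $(1-\gamma)\sum_t\gamma^t\mathbb P(E_t)$. Put $\kappa=(1-\gamma)/\gamma$, so that $\kappa\le\theta_n$ for small $\delta$. Let $Y$ be a set of joint states that excludes the initial state. Summing $\mathbb P(Y_{t+1})-\mathbb P(Y_t)$ with these weights shows that the frequencies of entering and leaving $Y$ differ by $\kappa$ times the frequency of $Y$. Hence
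$$\mathrm{out}(Y)\le\mathrm{in}(Y)\le\mathrm{out}(Y)+\kappa.\tag{5}$$

**The shares are almost maximal.** In the clone system of $n$, activate a copy in *alarm* if there is one. Otherwise activate one in *repair*, and failing that, one in *wait*.

A copy is passive in *alarm* only if two alarms occur together, which has frequency $O(\alpha_n^2)$. At most one copy is in *repair* at any time. It is passive only during an alarm, which has frequency $O(\alpha_n)$. So *down* is entered with frequency $O(\alpha_n\delta)$. By (5), it is occupied with frequency $O(\alpha_n\delta/\theta_n)=o(1)$.

By (5) applied to *up*, a copy is active in *repair* with frequency at most $\eta+\alpha_n+\kappa$. So *repair* has frequency $o(1)$, and by (5) so does activation in *wait*. The state *alarm* has frequency at most $\alpha_n$. A copy is passive in *wait* only when another is active in *alarm*, *repair* or *wait*, so this also has frequency $o(1)$. Each copy is therefore *up* with frequency $1-o(1)$, which gives $(1-\gamma)\mathrm{Sym}_n=1-o(1)$.

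**Different arms are almost never up together.** Fix any policy for the heterogeneous system. Let $P_i$ and $A_i$ be the frequencies with which arm $i$ is passive in *repair* and in *alarm*, respectively. By (5) applied to *down*,
$$\delta P_i+A_i\le2\theta_i.\tag{6}$$

Fix $m<n$. Let $\xi$ be the frequency with which $m$ is activated in *wait* while $n$ is not *down*. In such a period, $n$ is passive. If $n$ is in *repair* or *alarm*, the period is counted by $P_n+A_n$. Otherwise, with probability $\alpha_n$, the next period has $n$ in *alarm* and $m$ in *repair*, and one of them must be passive. Using (6), $\alpha_m\le\delta\alpha_n$ and $\alpha_n\le\delta$, we get
$$\xi\le P_n+A_n+\frac{P_m+A_n}{\gamma\alpha_n}=O(\delta^{1/2}).$$

Let $Y$ be the set of joint states in which $m$ is in *repair* or *up* and $n$ is not *down*. Entering $Y$ requires either an event counted by $\xi$ or a recovery of $n$, so $\mathrm{in}(Y)\le\xi+\theta_n$. When both arms are *up*, $Y$ is left with probability at least $\eta$. By (5), both are *up* with frequency at most $(\xi+\theta_n)/\eta=O(\delta^{1/4})$.

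The number of arms that are *up* is at most one plus the number of pairs that are both *up*. Hence $(1-\gamma)\sum_nV_n\le1+o(1)$, and some arm receives at most a fraction $1/N+o(1)$ of its share. $\square$
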